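# Overparameterizing Attention under Mirror Descent: A Sharp Threshold for Globally Optimal Token Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) and mirror descent (MD) can drive a softmax attention layer toward tokens that are only locally optimal. Overparameterization has been conjectured to remove these spurious limits. We prove this for Gaussian data and determine how many parameters it takes. Consider $n$ sequences of fixed length $T$ with a shared query and scores independent of the keys. MD with the $\ell_p$ potential then has a sharp threshold at $2\kappa_p(T-1)^2n\log n$ parameters for every $1<p<\infty$, where $\kappa_p\ge1$ is explicit and equals one only for GD. Above the threshold, MD converges to the optimal max-margin direction from every initialization. Below it, an open set of initializations leads to a wrong token, even when parameters far outnumber tokens. For GD on the full $d\times d$ key-query matrix with a linear head, the threshold is $d^2=2(T-1)^2n\log n$.

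## 1 Introduction

An attention layer (Vaswani et al., 2017) uses a softmax to decide which tokens determine its output. With a fixed linear head, the training loss improves whenever attention moves to a token of higher score. The loss is nonconvex, however, and training need not find the best tokens.

Tarzanagh et al. (2023a,b) showed that GD can converge in direction to a support vector machine (SVM) that separates merely *locally* optimal tokens. Julistiono et al. (2026) extended this to MD with the $\ell_p$ potential. Their key idea is to compare the correlation of the gradient with the iterate and with the SVM solution, which yields a Bregman cone that the iterates cannot leave. On random data, Tarzanagh et al. (2023b, Section 5) observed that such failures become rare as the dimension grows. They conjectured that overparameterization eliminates the spurious directions and makes convergence global.

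### 1.1 Contributions

To our knowledge, the dimension needed for global convergence with general token scores was unknown, even for GD. We determine it, with the leading constant, in two Gaussian models.

**A Criterion for Global Convergence.** We apply the gradient correlation argument to whole trajectories. Theorem 1 shows that every run approaches, along a subsequence, a solution of the SVM optimality conditions in which each multiplier has a sign prescribed by the scores. Excluding the wrong solutions gives convergence from every initialization.

**A Sharp Threshold for Every $\ell_p$ Geometry.** For a shared query, Theorem 2 locates the transition at $2\kappa_p(T-1)^2n\log n$ parameters. GD needs fewer parameters than any other member of the $\ell_p$ family.

**A Sharp Threshold for the Key-Query Matrix.** Theorem 3 treats GD on the architecture for which the conjecture was made. An embedding dimension of about $(T-1)\sqrt{2n\log n}$ suffices, and the constant is optimal.

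### 1.2 Additional Related Work

**Attention Optimization.** The global guarantees of Tarzanagh et al. (2023a,b) and Vasudeva et al. (2024) need extra hypotheses, such as equal scores for the non-optimal tokens or a favorable first step. Goel et al. (2026) prove global convergence of a preconditioned method in a regression setting. For a linear loss, our objective is that of a log-linear softmax policy. Mei et al. (2023) and Lin et al. (2025) study sufficient conditions for global convergence when $n=1$. From this literature we take the use of an order-preserving direction to bound the gradient from below.

**Implicit Bias and Support Vectors.** The Bregman analysis of MD for linear classification is due to Sun et al. (2022). Our monotonicity argument for the normalized margin adapts that of Lyu and Li (2020). Hsu et al. (2021) and Ardeshir et al. (2021) ask when every sample of a linear SVM is a support vector, and the latter find the Gaussian threshold $2n\log n$. We borrow their leave-one-out viewpoint. Their question concerns one convex program, whereas we must control $T^n$ programs and the saddles between them.

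## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The numbers $T\ge2$ and $p\in(1,\infty)$ are fixed, and $q=p/(p-1)$. The map $\varphi(x)=\operatorname{sign}(x)|x|^{q-1}$ acts entrywise. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

**Attention-based empirical risk minimization.** Token $t$ of sequence $i$ has a feature $f_{it}\in\mathbb R^D$ and a score $\gamma_{it}$. With $F_i$ the matrix of rows $f_{it}$, the risk is
$$\mathcal L(w)=\frac1n\sum_{i=1}^n l\big(\gamma_i^\top\operatorname{softmax}(F_iw)\big).$$

**Assumption 1.** The derivative $l'$ is negative and locally Lipschitz. The scores within each sequence are distinct.

We number the tokens so that $\gamma_{i1}>\dots>\gamma_{iT}$. The optimal selection is then $\mathrm{opt}=(1,\dots,1)$. Let $H$ be the space of $n\times T$ arrays with zero row sums, of dimension $N=n(T-1)$. Let $A:\mathbb R^D\to H$ send $w$ to its centered logits, so that $A^\top\mu=\sum_{i,t}\mu_{it}f_{it}$.

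**Data models.** We consider two distributions, described before the tokens are sorted.

- **(S) Shared query.** Here $D=d$, and the keys $f_{it}$ are i.i.d. $\mathcal N(0,I_d)$ and independent of the scores. The vector $w$ is a trainable query or prompt.
- **(Q) Separate queries.** Here $D=d^2$ and $f_{it}=x_{it}z_i^\top$, with all $x_{it},z_i$ i.i.d. $\mathcal N(0,I_d)$. The scores are $\gamma_{it}=y_iv^\top x_{it}$ for a fixed head $v\ne0$ and fixed labels $y_i=\pm1$.

**Preliminaries on mirror descent.** Let $\psi=\frac1p\|\cdot\|_p^p$ and $\theta=\nabla\psi(w)$, so that $w=\varphi(\theta)$. The update is
$$\theta(k+1)=\theta(k)-\eta_k\nabla\mathcal L(w(k)).\tag{MD}$$
Given any $\eta>0$, the step $\eta_k$ is the largest of $\eta,\eta/2,\eta/4,\dots$ satisfying the Armijo condition
$$\mathcal L(w(k+1))\le\mathcal L(w(k))+\tfrac12\langle\nabla\mathcal L(w(k)),w(k+1)-w(k)\rangle.\tag{1}$$
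For $p=2$ and $\eta\le1/\mathrm{Lip}(\nabla\mathcal L)$, this is GD with constant step size.

**Preliminaries on attention SVM.** For a selection $\alpha\in[T]^n$, let
$$w^\alpha=\arg\min\|w\|_p\quad\text{subj. to}\quad(Aw)_{i\alpha_i}-(Aw)_{it}\ge1\quad\text{for all }i\text{ and }t\ne\alpha_i.\tag{SVM}$$

**Definition 1 (Spurious Selection).** A selection $\alpha$ is *locally optimal* if the constraints with $t<\alpha_i$ are strict at $w^\alpha$. It is *spurious* if also $\alpha\ne\mathrm{opt}$.

This is the notion of Tarzanagh et al. (2023a), with support tokens taken in the $\ell_p$ problem.

**Definition 2 (Global Convergence).** MD *converges globally* if, for every $w(0)$, the risk tends to $\inf\mathcal L$ and $w(k)$ converges in direction to $w^{\mathrm{opt}}$. It *has a trap* if, for a nonempty open set of initializations, $w(k)$ diverges in the direction of $w^\alpha$ for a spurious $\alpha$.

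## 3 Global Convergence of Mirror Descent for Overparameterized Attention

### 3.1 Optimizing Attention on Fixed Data

A statement about every initialization must account for saddles as well as spurious selections. The next definition covers both.

**Definition 3 (Critical Point).** A vector $w$ is *critical*, with selection $\alpha$ and multiplier $\mu\in H$, if it is a positive multiple of $\varphi(A^\top\mu)$ and the following hold for all $i$ and $t\neq\alpha_i$:

1. $(Aw)_{i\alpha_i}-(Aw)_{it}\ge1$, with equality if $\mu_{it}\ne0$.
2. $\mu_{it}\le0$ if $t>\alpha_i$, and $\mu_{it}\ge0$ if $t<\alpha_i$.

For $\alpha=\mathrm{opt}$ these are the optimality conditions of (SVM), so $w=w^{\mathrm{opt}}$.

**Theorem 1 (Criterion for Global Convergence).** *Suppose Assumption 1 holds and $A$ is onto.*

*(a) Every run of (MD) has $\|w(k)\|_p\to\infty$ and a subsequence converging in direction to a critical point. If $w^{\mathrm{opt}}$ is the only critical point, then MD converges globally.*

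*(b) Let $\alpha$ be locally optimal and $U=w^\alpha/\|w^\alpha\|_p$. For some $\varepsilon,R>0$, every run started in*
$$C(\varepsilon,R)=\{w:\|\theta\|_q<(1+\varepsilon)\langle\theta,U\rangle,\ \langle\theta,U\rangle>R\}$$
*converges in direction to $U$. In particular, a spurious selection gives a trap.*

The Bregman divergence between $U$ and $w/\|w\|_p$ equals $1-\langle\theta,U\rangle/\|\theta\|_q$. Part (b) is therefore the local convergence theorem of Julistiono et al. (2026), and we include a short proof only to cover our step sizes.

### 3.2 Overparameterization with a Shared Query

For a standard normal variable $G$, define
$$\kappa_p=\frac{\mathbb E|G|^{2q-2}}{(\mathbb E|G|^q)^2},\qquad D_*=2\kappa_p(T-1)^2\,n\log n.$$

**Theorem 2 (Sharp Threshold for $\ell_p$ Mirror Descent).** *Suppose Assumption 1 holds in model (S), and fix $\delta\in(0,1)$.*

*(a) If $D\ge(1+\delta)D_*$, then w.h.p. MD converges globally.*

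*(b) If $D\le(1-\delta)D_*$ and $D/n\to\infty$, then w.h.p. MD has a trap.*

By Cauchy–Schwarz, $\kappa_p\ge1$, with equality only at $p=2$. For example, $\kappa_3\approx1.08$ and $\kappa_{1.1}\approx70$.

The main obstacle arises for $p<2$, where a few large coordinates of $w$ can change all the logits at little cost in norm. Lemma 6 shows that no critical point can use them, because the multipliers would correlate negatively with the logits they create. Lemma 7 then shows that every critical point selects only $o(n^2/d)$ wrong tokens, on either side of the threshold. A first-moment computation gives the constant.

### 3.3 Overparameterization of the Key-Query Matrix

**Theorem 3 (Sharp Threshold for Gradient Descent).** *Both parts of Theorem 2 hold in model (Q) with $p=2$. The threshold is $d^2=2(T-1)^2n\log n$.*

The proof is separate because the features in (Q) are not Gaussian and are correlated with the scores.

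## 4 Conclusion and Future Work

For Gaussian data and fixed sequence length, overparameterization makes attention training globally convergent, at an explicit threshold that depends on the mirror map. We do not treat growing $T$, or $p\ne2$ in model (Q). Our traps lie far from the origin, so the threshold for small initializations may be lower.

## Appendix A. Auxiliary Lemmas

### A.1 Additional Notations

For a *pair* $\omega=(i,t,\tau)$ with $t<\tau$, let $e_\omega=e_{it}-e_{i\tau}\in H$. With $b=Aw$, set
$$g_\omega(w)=2\max_{t'}b_{it'}-b_{it}-b_{i\tau},\qquad m(w)=\min_\omega g_\omega(w).$$
Thus $m(w)$ is the smallest gap between the two top logits of a sequence. A pair is *active* if $g_\omega(w)=m(w)$. An active pair contains a top token, so $\langle e_\omega,Aw\rangle=\pm m(w)$.

Let $\mathcal K(w)$ be the convex cone generated by $A^\top e_\omega$ over the active pairs. If $m(w)>0$ and $\nabla\psi(w)\in\mathcal K(w)$, then $w/m(w)$ is critical.

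Define $b^0\in H$ by $b^0_i=e_1-\frac1T\mathbf 1$, and put
$$\rho^2=\frac1{T(T-1)},\qquad\sigma^2=\frac{\kappa_p|b^0|^2}{D},\qquad\text{so that}\qquad\frac{\rho^2}{\sigma^2}=\frac{D}{D_*}\,2\log n.\tag{2}$$

### A.2 Lemmas for Analyzing Mirror Descent

Here $A$ is onto, and constants may depend on the data and the run.

**Lemma 1.** *We have $-\nabla\mathcal L(w)=\sum_\omega c_\omega(w)A^\top e_\omega$ with $c_\omega(w)\asymp e^{-g_\omega(w)}$. Moreover, there is a fixed $w_+$ such that*
$$\langle-\nabla\mathcal L(w),w_+\rangle\asymp|\nabla\mathcal L(w)|\asymp e^{-m(w)}.$$

*Proof.* If $a=\operatorname{softmax}(b)$, the gradient of $\gamma^\top a$ in $b$ is $\sum_{t<\tau}a_ta_\tau(\gamma_t-\gamma_\tau)(e_t-e_\tau)$. Also $a_t\asymp e^{b_t-\max b}$, and $-l'\asymp1$ on the range of the scores. This gives the first claim. Choose $w_+$ so that $Aw_+$ is the array of centered scores. Then $\langle A^\top e_\omega,w_+\rangle>0$ for every $\omega$, which gives the second. ∎

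**Lemma 2.** *The line search terminates. The length $S_k=\sum_{j<k}|\theta(j+1)-\theta(j)|$ tends to infinity, and $|\theta(k)|\asymp S_k$ for large $k$. With $R_k=\mathcal L(w(k))-\lim_j\mathcal L(w(j))$,*
$$m(w(k))=-\log R_k+O(\log S_k).$$

*Proof.* Fix $\theta$. A step changes only the coordinates where the gradient is nonzero, and moves each against the gradient. Hence $\langle\nabla\mathcal L,\Delta w\rangle\le-c|\Delta w|<0$, and (1) holds strictly for all small steps.

For any one such step size, (1) persists in a neighborhood of $\theta$. If $\theta(k)$ converged, both $\eta_k$ and the gradient would therefore stay away from zero, which is impossible. So $S_k\to\infty$. Lemma 1 gives $\langle\theta(k)-\theta(0),w_+\rangle\ge cS_k$, and thus $|\theta(k)|\asymp S_k$.

The risk $\mathcal L(w)$ is within $Ce^{-m(w)}$ of one of the finitely many values $\frac1n\sum_il(\gamma_{i\alpha_i})$. For $w=w(k)$ with $k$ large, either this value is the limiting risk or $e^{-m(w)}\ge c$. In both cases $R_k\le Ce^{-m(w(k))}$.

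For the reverse bound, let $k'>k$ be the first index with $|w(k')-w(k)|\ge1$. Steps in $\theta$ are bounded, so $S_{k'}\le CS_k$. Put $\vartheta=\operatorname{sign}(\theta)|\theta|^{q/2}$ entrywise. Cauchy–Schwarz in each coordinate gives $\langle\Delta\theta,\Delta w\rangle\ge c|\Delta\vartheta|^2$. By (1), Lemma 1 and Cauchy–Schwarz again,
$$R_k\ge ce^{-m(w(k))}\sum_{k\le j<k'}\frac{|\Delta\vartheta(j)|^2}{|\Delta\theta(j)|}\ge ce^{-m(w(k))}\frac{|\vartheta(k')-\vartheta(k)|^2}{S_{k'}}.$$
Since $w=\operatorname{sign}(\vartheta)|\vartheta|^{2/p}$ has moved by at least one, the last fraction is at least $S_k^{-C}$. ∎

### A.3 Lemmas for Analyzing a Single Sequence

For $\xi\in\mathbb R^T$, let $\pi=(\xi-h^*\mathbf 1)_+$ be its Euclidean projection onto the probability simplex, and let $P$ be the support of $\pi$. Define
$$\Gamma(\xi)=\pi_{\min P}-|\pi|^2.$$
Let $\operatorname{gap}(\xi)$ be the difference between the two largest entries of $\xi$. Note that $\Gamma(\xi)=0$ when $\operatorname{gap}(\xi)\ge1$.

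At a critical point, put $\mathcal A_i=\{\alpha_i\}\cup\operatorname{supp}\mu_i$. Call sequence $i$ *regular* if $\alpha_i=1$ and $\mathcal A_i=[T]$. In that case $(Aw)_i=b^0_i$.

**Lemma 3.** *Let $w$ be critical, scale $\mu$ by any positive factor, and set $\xi=Aw-\mu$. For every $i$:*

*L1. $\langle\mu_i,(Aw)_i\rangle=\mu_{i\alpha_i}$. Hence $\langle\mu_i,\xi_i\rangle\le\frac14$ and $|\mu_i|\le1+|\xi_i|$.*

*L2. If $|\xi_i|<\rho$, then sequence $i$ is regular.*

*L3. $\langle\mu_i,\xi_i\rangle\le\Gamma(\xi_i)$. If $\mu_i\ne0$ and $\operatorname{gap}(\xi_i)\ge\frac32$, then $\langle\mu_i,\xi_i\rangle\le-\frac14$.*

*Proof.* Drop the index $i$. Let $h=(Aw)_\alpha-1$ and $\nu=e_\alpha-\mu$. On $\mathcal A$ the logits equal $h\mathbf 1+e_\alpha$, which gives L1.

The entries of $\nu$ sum to one. They equal $\xi_t-h$ on $\mathcal A$ and vanish elsewhere. Thus $\sum_t(\xi_t-h)_+\ge1$, so $h\le h^*$. Definition 3 gives $\xi_t\le h$ whenever $t\notin\mathcal A$ or $t<\alpha$. Therefore $P\subseteq\mathcal A$ and $\min P\ge\alpha$.

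If $|\xi|<\rho$, all entries of the centered vector $\xi$ exceed $-1/T$. Then $P=[T]$, which proves L2.

On $P$ we have $\nu_t=\pi_t+h^*-h$, so $|\nu|^2\ge|\pi|^2+2(h^*-h)$. Either $\alpha=\min P$ or $\alpha\notin P$, so $\nu_\alpha\le\pi_{\min P}+h^*-h$. Hence
$$\langle\mu,\xi\rangle=\nu_\alpha-|\nu|^2\le\Gamma(\xi)-(h^*-h).$$
If $\mu\neq0$ and $\operatorname{gap}(\xi)\ge\frac32$, then $|P|=1$ and $|\mathcal A|\ge2$. The largest entry of $\nu$ is then at least $\frac54$, so $h^*-h\ge\frac14$. ∎

Select token 2 in sequence $i$ and token 1 elsewhere. The *flipped point* $w^{(i)}$ solves (SVM) for this selection, with the constraint against token 1 of sequence $i$ removed. Its multiplier has $\mu_{i1}=0$. It satisfies L1 for all sequences, and L2 and L3 for all except $i$, which we count as irregular.

**Lemma 4.** *If $(Aw^{(i)})_{i1}<-1/T$, then a spurious selection exists.*

*Proof.* Let $b=(Aw^{(i)})_i$. The remaining constraints give $0=\sum_tb_t\le b_1+(T-1)b_2-(T-2)$. Hence
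$$b_2-b_1\ge\frac{T-2-Tb_1}{T-1}>1.$$
The removed constraint holds strictly, so $w^{(i)}$ solves (SVM) and its selection is locally optimal. ∎

### A.4 Lemmas for Analyzing Gaussian Keys

Assume model (S) with $d/n\to\infty$. Then $A$ is a standard Gaussian map into $H$, and $\sigma\asymp\sqrt{n/d}$. Constants depend only on $p$ and $T$ unless indicated, and all $o(\cdot)$ terms are uniform.

For $1\le r\le n$, let $L_r=\log(ed/r)$, so that $L_r\ge L_n\to\infty$. Let $\varphi_r$ be $\varphi$ with its argument clipped to $[-L_r^2,L_r^2]$. Put $\lambda_r=\mathbb E[G\varphi_r(G)]$, which tends to $\mathbb E|G|^q$.

Let $\mathcal U_r$ be the set of vectors in $\mathbb R^d$ with at most $r/L_r^2$ nonzero entries. Their support sizes $j$ satisfy $j\log(ed/j)\le3r/L_r$. For unit $x\in H$, define
$$Z_r(x)=\frac{A\varphi_r(A^\top x)}{d\lambda_r}-x.$$
Finally, let $x^0=b^0/|b^0|$, $g^0=A^\top x^0$ and $w^0=|b^0|\varphi_n(g^0)/(d\lambda_n)$. Let $\xi^0$ be the component of $Aw^0$ orthogonal to $x^0$.

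**Lemma 5.** *The following hold w.h.p.*

*G1. For all sets $I$ of sequences and $J$ of coordinates,*
$$\|A_{I,J}\|^2\le C|I|\log(en/|I|)+C|J|\log(ed/|J|).$$
*Also $|Au|\asymp\sqrt n\,|u|$ on $\mathcal U_n$.*

*G2. For all $r$, all unit $x$ supported on at most $r$ sequences, and all $|I|\le r$, we have $|Z_r(x)_I|\le L_r^C\sqrt{r/d}=o(1)$. For all unit $x$,*
$$|Z_n(x)-Z_n(x^0)|=o(\sigma+|x-x^0|).$$

*G3. We have $|w^0|\sim\sigma$, $|\xi^0|\sim\sqrt N\sigma$ and $|b^0|Z_n(x^0)=\xi^0+o(\sqrt n\sigma)$. For all $I$, $|\xi^0_I|^2\le C\sigma^2|I|\log(en/|I|)$. For all $u\in\mathcal U_n$,*
$$|\langle\xi^0,Au\rangle|\le o(n\sigma)|u|,\qquad\langle g^0,u\rangle\le\tfrac12L_n^2\|u\|_1+o(\sqrt n\sigma)|u|.$$

*G4. Fix $\varepsilon>0$ and a function $F$ on $\mathbb R^T$ that is constant on the cells of a finite hyperplane arrangement. For all $r$ and all nonzero $u\in\mathcal U_r$,*
$$\sum_iF((Au)_i)\le n\,\mathbb E\big[(F+\varepsilon|F|)(|u|\bar G)\big]+C_{F,\varepsilon}\,r/L_r,$$
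*where $\bar G$ is standard Gaussian on the zero-sum subspace of $\mathbb R^T$.*

*Proof.* **G1.** An $a\times b$ Gaussian matrix with $a\ge b$ has its singular values in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$. Take a union bound over $I$ and $J$.

**G2.** For fixed unit $x,x'$, the variable $\langle x',Z_r(x)\rangle$ is an average of $d$ independent centered variables of subgaussian norm at most $L_r^C$. Let $\beta=\min\{1,q-1\}$. The function $\varphi_r$ is $\beta$-Hölder with constant $L_r^C$. Since $\|A\|\le2\sqrt d$ w.h.p., so is $Z_r$.

Use nets of mesh $(r/d)^{1/\beta}$ for $x$ and $\frac12$ for $x'$. Over all supports they contain at most $e^{CrL_r}$ points, and the discretization error is $L_r^Cr/d$. A union bound proves the first claim.

The first claim implies the second when $|x-x^0|>\sqrt\sigma$. Otherwise, the summands of $\langle x',Z_n(x)-Z_n(x^0)\rangle$ have subexponential norm at most $L_n^C\sigma^{\beta/2}$. Bernstein's inequality on nets of the same size gives the bound $L_n^C\sigma^{1+\beta/2}=o(\sigma)$.

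**G3.** Chebyshev's inequality gives $|w^0|\sim\sigma$ and $\langle g^0,w^0\rangle-|b^0|=O_{\mathbb P}(\sigma)$. Given $g^0$, the vector $\xi^0$ is $|w^0|$ times a standard Gaussian on $(x^0)^\perp$. With a union bound over $I$, this proves the claims before the display.

Given $(g^0,\xi^0)$, we have
$$A^\top\xi^0=\frac{|\xi^0|^2}{|w^0|^2}w^0+|\xi^0|g',$$
where $g'$ is standard Gaussian on $(w^0)^\perp$. Restrict this to the support of any $u\in\mathcal U_n$. The first term has norm at most $L_n^Cn^2/d=o(n\sigma)$. By a union bound, the second has norm at most $C|\xi^0|\sqrt{n/L_n}=o(n\sigma)$.

The last claim follows from $\mathbb E\sum_j(|g_j^0|-L_n^2/2)_+^2\le Cde^{-L_n^4/8}=o(n\sigma^2)$.

**G4.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class with shatter coefficient $\mathsf S$ on $2n$ points, they imply that with probability at least $1-8e^{-t}$, every set $E$ of the class satisfies
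$$n|\mathbb P_n(E)-\mathbb P(E)|\le\varepsilon n\mathbb P(E)+C_\varepsilon(\log\mathsf S+t).$$
Apply this to the i.i.d. blocks $A_i$ and the events that $A_iu$ lies in a given cell, for $u\in\mathcal U_r$. Counting supports and sign patterns of affine functions gives $\log\mathsf S\le C_Fr/L_r$. Take $t=r/L_r$. Only $r\ge L_r^2$ matters, and then $t\ge\sqrt r$ and $r\to\infty$. So the failure probabilities sum to $o(1)$. ∎

A *candidate* is a critical point or, if $d\le D_*$, a flipped point. Suppose its multiplier is supported on at most $r$ sequences. Put $x=\mu/|\mu|$ and $g=A^\top x$. Scale $\mu$ and define $u$ so that
$$w=\frac{|\mu|\varphi(g)}{d\lambda_r}=\frac{|\mu|\varphi_r(g)}{d\lambda_r}+u.$$
The vector $u$ is supported where $|g_j|>L_r^2$, and has the signs of $g$ there. By G1, any $r$ entries of $g$ have squared norm at most $CrL_r$, so $u\in\mathcal U_r$. Thus
$$\xi=Aw-\mu=\zeta+Au,\qquad\zeta=|\mu|Z_r(x),\qquad\langle\mu,Au\rangle\ge L_r^2|\mu|\,\|u\|_1.\tag{3}$$
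By (3), G2 and L1, $(1-o(1))|\mu|^2\le\langle\mu,Aw\rangle\le\sqrt r|\mu|$. Hence $|\mu|\le2\sqrt r$.

**Lemma 6.** *W.h.p., every candidate has $o(n)$ irregular sequences and satisfies $|\mu|\ge(1-o(1))|b^0|$.*

*Proof.* The choice of $r$ changes $\mu$ only by a factor $1+o(1)$, so let $r$ be exactly the number of sequences with $\mu_i\ne0$. By (3) and G2, $\langle\mu,\xi\rangle\ge-o(r)$. Apply G2 to the $r$ largest blocks of $\zeta$. It shows that, for fixed $\varepsilon$, all but $o(r)$ sequences have $|\zeta_i|\le\varepsilon$.

We claim that $|u|=o(1)$. Fix $a_0>0$ and suppose $a=|u|\ge a_0$. Then $r\ge L_r^2\to\infty$.

The support $P$ changes only across the finitely many hyperplanes $\sum_{t\in Q}(\xi_t-\xi_\tau)=1$, where $\emptyset\ne Q\subseteq[T]\setminus\{\tau\}$. For $\varepsilon\le\frac14$, let $\mathcal N$ be their closed $\varepsilon$-neighborhood, and let $\mathcal G=\{\operatorname{gap}\le2\}$. The projection $\pi$ is bounded and piecewise affine. So there is a step function $\tilde\Gamma$, of the kind allowed in G4, with $\Gamma\le\tilde\Gamma\le\Gamma+\varepsilon1_{\mathcal G}$. Set
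$$F=\tilde\Gamma+4\varepsilon1_{\mathcal G}+2\cdot1_{\mathcal N}.$$

Every unflipped sequence with $|\zeta_i|\le\varepsilon$ satisfies
$$\langle\mu_i,\xi_i\rangle+\varepsilon1\{\mu_i\ne0\}\le F((Au)_i).\tag{4}$$
If $(Au)_i\in\mathcal N$, this follows from L1. If $(Au)_i\notin\mathcal G$, it follows from the second part of L3. Otherwise it follows from the first part, because $\Gamma$ is $3$-Lipschitz where $P$ is constant.

Next we compute the mean of $F$ at $a\bar G$. Given $P$, the entries $\pi_t$ with $t\in P$ are exchangeable and sum to one. Hence
$$\mathbb E\,\Gamma(a\bar G)=-\mathbb E\big[|\pi|^2-1/|P|\big].$$
The bracket is nonnegative. It is at least $1/32$ when the first entry of $a\bar G$ exceeds the second by an amount in $[\frac14,\frac12]$, and the second exceeds all others by at least one. This event has probability at least $c(a_0)/a$.

The sets $\mathcal G$ and $\mathcal N$ lie in finite unions of slabs, so their probabilities are at most $C/a$ and $C\varepsilon/a$. For small $\varepsilon=\varepsilon(a_0)$, we therefore have $\mathbb E[(F+\varepsilon|F|)(a\bar G)]\le0$ for all $a\ge a_0$.

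Now sum (4) and apply G4. Each of the $o(r)$ exceptional sequences violates (4) by at most a constant, by L1. We obtain $\varepsilon r\le o(r)$, a contradiction. This proves the claim.

By G1, $|Au|=o(\sqrt n)$. So all but $o(n)$ sequences have $|\xi_i|=o(1)$. By L2 these are regular, with $\mu_i=b^0_i-\xi_i$. ∎

**Lemma 7.** *W.h.p., every candidate has $o(n\sigma^2)$ irregular sequences and satisfies, with $r=n$ in (3),*
$$|\mu-b^0|\sim\sqrt N\sigma,\qquad|w-w^0|=o(\sigma).$$

*Proof.* Let $I$ be the set of irregular sequences. Put $Y=\sqrt n|u|$ and $\mathcal E=\sqrt n\sigma+|\mu-b^0|+Y$. By G2 and G3, $\zeta=\xi^0+o(\mathcal E)$. Since $|I|=o(n)$, G1 and G3 give $|\xi_I|=o(\mathcal E)$.

L2 then gives $\sqrt{|I|}=o(\mathcal E)$. A flipped sequence does no harm here, since $\sqrt n\sigma\to\infty$ when $d\le D_*$.

The block $b_i^0-\mu_i-\xi_i$ vanishes off $I$, and by L1 it has norm at most $2+2|\xi_i|$ on $I$. Therefore
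$$b^0-\mu=\xi^0+Au+o(\mathcal E).\tag{5}$$
In particular $\mathcal E\le C(\sqrt n\sigma+Y)$.

By (3), G3 and $|\mu|\ge|b^0|/2$, we have $\langle b^0-\mu,Au\rangle\le o(\sqrt n\sigma)Y$. Take the inner product of (5) with $Au$ and use G1 and G3. This gives $cY^2\le|Au|^2\le o(\mathcal E)Y$, so $Y=o(\sqrt n\sigma)$. The claims on $|I|$ and $\mu$ follow.

Finally, $|x-x^0|=O(\sigma)$. The Hölder continuity of $\varphi_n$ gives $|w-w^0|\le|u|+L_n^C\sigma^{1+\beta}=o(\sigma)$. ∎

## Appendix B. Proof of Theorem 1

**Part (a).** Lemma 2 gives $\|w(k)\|_p\to\infty$. Let $m_*=\liminf_k m(w(k))/\|w(k)\|_p$, and take a subsequence attaining it. Parametrize the polygonal path through the points $\theta(k)$ by arc length, as $\tilde\theta$.

Along a further subsequence, $x\mapsto\tilde\theta(xS_k)/S_k$ converges uniformly on $[\frac12,1]$ to a Lipschitz path $\Theta$. Put $\Omega=\varphi(\Theta)$ and $M=m(\Omega)$. The corresponding iterates are $S_k^{q-1}(\Omega(x)+o(1))$. The limit has three properties.

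1. By Lemma 1, $\Theta\ne0$, and $\langle\dot\Theta,w_+\rangle\ge c$ almost everywhere.
2. By Lemma 2, $M$ is nondecreasing. Also $M/\|\Omega\|_p\ge m_*$, with equality at $x=1$.
3. $\dot\Theta(x)\in\mathcal K(\Omega(x))$ wherever the derivative exists. Indeed, by Lemma 1, the pairs inactive at $\Omega(x)$ carry a vanishing share of the gradient on a neighborhood of $x$.

Let the *type* of $x$ record the zero coordinates of $\Theta(x)$, the active pairs, and the signs of $\langle e_\omega,A\Omega(x)\rangle$. There are finitely many types. So for almost every $x$, both $\Theta$ and $M$ are differentiable at $x$, and $x$ is a limit of other points of its type. Fix such an $x$. Then $\dot\Theta_j=0$ whenever $\Theta_j=0$.

By property 3, there is a number $\Lambda$ such that $\langle\dot\Theta(x),\Omega(x')\rangle=\Lambda M(x')$ for all $x'$ of the same type as $x$. Differentiating along these points gives
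$$\Lambda\dot M=Q:=(q-1)\sum_{j:\Theta_j\ne0}|\Theta_j|^{q-2}\dot\Theta_j^2>0.$$
Hence $\dot M>0$ and $\Lambda>0$, and so $M>0$ on $(\frac12,1]$. By Cauchy–Schwarz,
$$\frac{d}{dx}\log\|\Omega\|_p=\frac{(q-1)\langle\dot\Theta,\Omega\rangle}{\|\Theta\|_q^q}\le\frac{Q}{\langle\dot\Theta,\Omega\rangle}=\frac{\dot M}{M}.\tag{6}$$
Equality requires $\dot\Theta$ to be a positive multiple of $\Theta$.

The function $\log M$ is monotone, and $\log\|\Omega\|_p=(q-1)\log\|\Theta\|_q$ is Lipschitz. So (6) shows that $M/\|\Omega\|_p$ is nondecreasing. By property 2 it is constantly $m_*$, and equality holds in (6) almost everywhere. At such a point $\Theta\in\mathcal K(\Omega)$. Thus $\Omega/M$ is a critical point of norm $1/m_*$, and its direction is a subsequential limit of the run.

Suppose this point is $w^{\mathrm{opt}}$. The risk is monotone, so it tends to $\inf\mathcal L$, and token 1 is eventually on top in every sequence. Every limit direction then separates these tokens with margin at least $m_*=1/\|w^{\mathrm{opt}}\|_p$. Uniqueness in (SVM) gives convergence in direction.

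**Part (b).** Write $\bar w=w/\|w\|_p$. By the equality case of Hölder's inequality, the directions in $C(\varepsilon,0)$ tend to $U$ as $\varepsilon\to0$. Fix $\varepsilon_0$ so small that, on $C(\varepsilon_0,0)$, the top tokens are $\alpha$ and every pair with $g_\omega(\bar w)\le m(\bar w)+\varepsilon_0$ is active at $U$.

By local optimality, such a pair has the form $(i,\alpha_i,\tau)$. Hence $\langle A^\top e_\omega,U\rangle=m(U)$ and $\langle A^\top e_\omega,\bar w\rangle=g_\omega(\bar w)$. Moreover $m(\bar w)\le m(U)$, by (SVM).

Consider a step $\Delta\theta$ from $w\in C(\varepsilon_0,R)$, let $\Sigma=\eta_k\sum_\omega c_\omega(w)$, and fix $\varepsilon\le\varepsilon_0$. As $R\to\infty$, the pairs with $g_\omega(\bar w)>m(\bar w)+\varepsilon$ carry a share $o(1)$ of $\Sigma$. The next direction is $\bar w'=\bar w+o(1)$, since steps are bounded. By convexity of the norm,
$$\|\theta+\Delta\theta\|_q-\|\theta\|_q\le\langle\Delta\theta,\bar w'\rangle\le(m(U)+\varepsilon+o(1))\Sigma,$$
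while $\langle\Delta\theta,U\rangle=(m(U)+o(1))\Sigma$.

So for any $\varepsilon'>0$ and large $R$, the quantity $\langle\theta,U\rangle$ increases and $\|\theta\|_q-(1+\varepsilon')\langle\theta,U\rangle$ does not. Taking $\varepsilon'=\varepsilon_0$ shows that $C(\varepsilon_0,R)$ is invariant. Since $\|\theta(k)\|_q\to\infty$, letting $\varepsilon'\to0$ gives $\langle\theta(k),U\rangle/\|\theta(k)\|_q\to1$. Hence $\bar w(k)\to U$. ∎

## Appendix C. Proof of Theorem 2

Since $d\ge N$ for large $n$, the map $A$ is almost surely onto.

**Part (a).** By Theorem 1, it suffices to exclude critical points with an irregular sequence. Fix a deterministic pattern $(\alpha_i,\mathcal A_i)_{i\le n}$ whose irregular set $I$ has size $s\ge1$. By Lemma 7 we need only consider $s=o(n\sigma^2)$.

Let $V\subseteq H$ consist of the arrays supported on the sets $\mathcal A_i$, with orthogonal projection $\Pi_V$. Let $\hat b$ be the projection of $(e_{\alpha_i})_i$ onto $V$, so that $|\hat b-b^0|\le2\sqrt s$. Let $\hat w$ minimize $\|w\|_p$ subject to $\Pi_VAw=\hat b$. Let $\hat\mu\in V$ be its multiplier, scaled so that $\hat b-\hat\mu\perp\hat b$. Then
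$$\xi=A\hat w-\hat\mu=\xi'+\xi'',\qquad\xi'=\hat b-\hat\mu,\qquad\xi''=\Pi_{V^\perp}A\hat w.$$

A critical point with this pattern equals $\hat w$, and its multiplier is a positive multiple of $\hat\mu$. Fix $\varepsilon\in(0,1)$, and put $\sigma_1=(1+\varepsilon)\sigma$ and $N'=\dim V-1\sim N$. Lemma 7 bounds the angle between $\hat\mu$ and $\hat b$. On its event, existence of such a critical point therefore implies, with L2,
$$|\hat w|\le\sigma_1,\qquad|\xi'|\le\sqrt{N'}\sigma_1,\qquad|\xi_I|^2\ge s\rho^2.\tag{7}$$

We bound the unconditional probability of (7). Given $\Pi_VA$, the vector $\xi''$ is $|\hat w|$ times a standard Gaussian on $V^\perp$. A rotation of $V$ fixing $\hat b$ preserves the law of $A$, leaves $\hat w$ unchanged, and rotates $\xi'$. So given $|\hat w|$ and $|\xi'|$, the vector $\xi'$ is uniform on a sphere in $V\cap\hat b^\perp$ and independent of $\xi''$.

We have $|\xi_I|^2=|\xi'_I|^2+|\xi''|^2$. Suppose the first two bounds in (7) hold. Jensen's inequality in the radius lets us replace $\xi'$ by $\sigma_1$ times a standard Gaussian on $V\cap\hat b^\perp$, which gives the conditional bound
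$$\mathbb E\exp\Big(\frac{(1-\varepsilon)|\xi_I|^2}{2\sigma_1^2}\Big)\le\varepsilon^{-sT/2}.$$
By Markov's inequality and (2), for small $\varepsilon$ the event (7) has probability at most $(C_\varepsilon n^{-1-\delta/2})^s$. There are at most $(nT2^T)^s$ patterns with $s$ irregular sequences, so the sum over $s\ge1$ tends to zero.

**Part (b).** Fix a set $B$ of $\lfloor n/\log n\rfloor$ sequences. Define $w^B$ as we defined $w^0$, after setting the blocks of $b^0$ in $B$ to zero. It is independent of the sequences in $B$. The Gaussian coordinates defining $w^B$ and $w^0$ have correlation tending to one, so $\mathbb E|w^B-w^0|^2=o(\sigma^2)$. By Lemma 7, w.h.p. $|w^{(i)}-w^B|=o(\sigma)$ for all $i$.

Write $(Aw)_{i1}=\sqrt{(T-1)/T}\,\langle a_i,w\rangle$, where the $a_i$ are independent standard Gaussian vectors. Within sequence $i$, the point $w^{(i)}$ depends only on differences among tokens $2,\dots,T$. So for $i\in B$, the vector $a_i$ is independent of $(w^{(i)},w^B)$. Hence w.h.p.
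$$\max_{i\in B}|\langle a_i,w^{(i)}-w^B\rangle|=o(\sigma\sqrt{\log n}),\qquad\min_{i\in B}\langle a_i,w^B\rangle\sim-\sigma\sqrt{2\log n}.$$
By (2), some $i$ has $\langle a_i,w^{(i)}\rangle<-\rho$, that is, $(Aw^{(i)})_{i1}<-1/T$. Apply Lemma 4 and Theorem 1(b). ∎

## Appendix D. Proof of Theorem 3

**The Gram matrix.** Write $AA^\top/D=\mathrm{Id}+E$ on $H$. We first show that $\|E\|\to0$ in probability.

We use the following case of Adamczak et al. (2011, Theorem 3.2). Let $Y_1,\dots,Y_n\in\mathbb R^D$ be independent, with one-dimensional marginals of bounded subexponential norm. Suppose $D/n\to\infty$ and $\max_i\big||Y_i|^2/D-1\big|\to0$ in probability. Then their Gram matrix, divided by $D$, differs from the identity by $o_{\mathbb P}(1)$ in operator norm.

This applies to one unsorted feature from each sequence. Consider the normalized Gram matrix of all unsorted features. Its within-sequence blocks tend uniformly to the identity, since $d\ge\sqrt n$. Let $O$ be the remaining part. Applying the cited result to each token position shows that $\|O\|$ is bounded w.h.p.

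Let $\Pi$ select one uniformly random token per sequence. Then $O=T^2\,\mathbb E_\Pi[\Pi O\Pi]$, and $\|\Pi O\Pi\|\to0$ in probability. Bounded convergence gives $\|O\|\to0$. Sorting and restricting to $H$ do not increase the norm, so $\|E\|\to0$. In particular, $A$ is onto w.h.p.

We scale multipliers so that $w=A^\top\mu/D$. Then $\xi=E\mu$. We view $w$ as a $d\times d$ matrix.

**Part (a).** Let $\mu^*=(\mathrm{Id}+E)^{-1}b^0$ and $\xi^*=E\mu^*$. It suffices to prove that, for some fixed $\varepsilon>0$, w.h.p.
$$\max_i|\xi^*_i|\le\rho-\varepsilon.\tag{8}$$
To see this, take any critical point. On a regular sequence, $\mu_i-\mu^*_i=\xi^*_i-\xi_i$. On an irregular one, L2 gives $|\xi_i-\xi_i^*|\ge\varepsilon$, and then L1 gives $|\mu_i-\mu_i^*|\le C_\varepsilon|\xi_i-\xi_i^*|$. So $|\mu-\mu^*|\le C_\varepsilon\|E\|\,|\mu-\mu^*|$, which forces $\mu=\mu^*$. All sequences are then regular, and Theorem 1(a) applies.

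Let $\mu^{-i}$ solve the same linear system with sequence $i$ removed. Then $w^{-i}=A^\top\mu^{-i}/D$ is independent of sequence $i$, and $|w^{-i}|\sim\sigma$. Subtracting the two systems gives $|\mu^*-\mu^{-i}|\le2|\mu^*_i|$, so
$$\xi^*_i=(Aw^{-i})_i+o(1+|\xi^*_i|).$$
Given $w^{-i}$ and $z_i$, the unsorted block $(Aw^{-i})_i$ is distributed as $|w^{-i}z_i|\bar G$. By a union bound, (8) follows once we show, for some $c>0$, that w.h.p.
$$\max_i|w^{-i}z_i|^2\le(1-c)\frac{\rho^2}{2\log n}.\tag{9}$$

Gaussian concentration gives $|w^{-i}z_i|\le|w^{-i}|+2\|w^{-i}\|\sqrt{\log n}$ for all $i$, w.h.p. This proves (9) when $D\ge n\log^3n$. For smaller $D$, it suffices by (2) to show $\|w^{-i}\|=o(\sigma^2)$ uniformly in $i$.

Write $A^\top b^0=\sum_ja_jz_j^\top$, where the $a_j=\sum_tb^0_{jt}x_{jt}$ are independent of the queries. In $(Eb^0)_i$, sequence $i$ contributes $O(d^{-1/2})=o(\sigma)$ in $L^4$, and the other sequences contribute $O(\sigma)$. So $|Eb^0|=O_{\mathbb P}(\sqrt n\sigma)$, and the entries of $Eb^0$ of size above $\sqrt\sigma$ have total norm $o_{\mathbb P}(\sqrt n\sigma)$.

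Expanding the linear system to first order now gives
$$\mu^{-i}=b^0+\mu'+\mu'',\qquad\max_{j,t}|\mu'_{jt}|\le\sqrt\sigma,\qquad|\mu''|=o(\sqrt n\sigma).$$
Since $d=o(n)$, the token and query matrices have operator norm $O(\sqrt n)$. Hence $\|A^\top\mu'\|=O(n\sqrt\sigma)$. Conditioning on the tokens gives $\|A^\top b^0\|=O(\sqrt{nd})$. Also $\|A^\top\mu''\|\le2d|\mu''|$. All three bounds are $o(n)$, so $\|w^{-i}\|=o(n/D)=o(\sigma^2)$.

**Part (b).** Now let $w^{-i}$ solve (SVM) for the optimal selection with sequence $i$ removed, with multiplier $\mu^{-i}$.

For a sequence $j$ that selects token 1, the optimality conditions say that $\xi_j+\mu_j$ is the Euclidean projection of $\xi_j$ onto the zero-sum vectors with $b_1-b_t\ge1$ for all $t>1$. Thus $\mu_j$ is a $1$-Lipschitz function of $\xi_j$, equal to $b^0_j$ at zero.

Since $\|E\|=o(1)$, we obtain $|\mu^{-i}-b^0|=o(\sqrt n)$. Likewise, the multiplier $\mu$ of the flipped point $w^{(i)}$ satisfies $|\mu-\mu^{-i}|\le2|\mu_i|$. Using $\mu_{i1}=0$ and L1,
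$$(Aw^{(i)})_{i1}=(Aw^{-i})_{i1}+o\big(1+|(Aw^{-i})_i|\big).\tag{10}$$

Fix a set $B$ of $\lfloor n/\log n\rfloor$ sequences, and let $w^B=D^{-1}\sum_{j\notin B}a_jz_j^\top$. Then $|w^{-i}-w^B|=o(\sigma)$ uniformly. For $i\in B$, split $w^Bz_i=h_i+h_i'$ with $h_i\perp v$ and $h'_i\parallel v$. Put
$$G_i=\sqrt{\tfrac T{T-1}}\;\langle a_i,h_i\rangle/|h_i|.$$
Sorting involves only the components along $v$. So the $G_i$ are i.i.d. standard normal, and each $G_i$ is independent of $z_i$, the scores of sequence $i$, and all other sequences.

Call $i$ *good* if
$$|h_i|=(1+o(1))\sigma,\qquad|h'_i|+|\langle a_i,h_i'\rangle|=o(\sigma),\qquad|(w^{-i}-w^B)z_i|=o(\sigma),$$
for suitable deterministic error terms. This has probability $1-o(1)$. For the first condition, $h_i$ is an isotropic Gaussian on $v^\perp$ given the queries, with total variance asymptotic to $\sigma^2$. The other two follow from Markov's inequality, using $\mathbb E|h_i'|^2=O(\sigma^2/d)$. Being good is independent of $G_i$.

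The number of $i\in B$ with $G_i\le-\sqrt{(2-\delta)\log n}$ is binomial with mean tending to infinity. The expected number of these that are not good is a vanishing fraction of that mean. So w.h.p. one of them is good.

Also w.h.p., $|(Aw)_i|\le C\sqrt{\log n}\,|wz_i|$ for all $i\in B$ and $w\in\{w^B,w^{-i}-w^B\}$, since both matrices are independent of sequence $i$. For the good index just found, (10) and (2) give
$$(Aw^{(i)})_{i1}\le-(1-o(1))\sqrt{\tfrac{T-1}T}\;\sigma\sqrt{(2-\delta)\log n}<-\frac1T.$$
Lemma 4 and Theorem 1(b) complete the proof. ∎
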